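# ON THE STABILITY THRESHOLD OF INVERSION-FREE LEVENBERG–MARQUARDT METHODS FOR RANK-DEFICIENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

Let $F$ act between real Hilbert spaces $H_1$ and $H_2$. Write $J=F'$, $B=J^*J$, $g=J^*F$, let $P(x)$ be the orthogonal projector onto the range $R(J(x))$, and put $G=PF$. A subscript $k$ denotes the value at $x_k$. To solve $g(x)=0$ without inverting any operator, Vaarmann [1] proposed the methods

$$x_{k+1}=x_k-D_kg_k,\qquad D_{k+1}=D_k\,p(M_{k+1}D_k),\tag{1}$$

$$M_k=B_k+\alpha_kI,\qquad p(t)=\sum_{i=0}^{q-1}(1-t)^i,\qquad q\ge2,\quad \alpha_k\to0.\tag{2}$$

The setting of [1] allows $J$ to have a null space. However, the estimates in both convergence proofs there make $\sum\|I-M_{k+1}D_k\|$ finite. The $D_k$ are then bounded, and $B$ is invertible at the limit point. We ask what the methods do when $J$ does have a null space and the residual does not vanish. In particular, can a more accurate update of the inverse, that is, a larger $q$, do harm?

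We assume throughout that, in a ball about $x^*$,

1° $F$ is of class $C^4$ with bounded derivatives;

2° $R(J(x))$ is closed and $\|J(x)^+\|\le C$;

3° $g(x^*)=0$ and $\rho:=\sup\{|\langle F(x^*),F''(x^*)(h,h)\rangle|:\|J(x^*)h\|=1\}<1$.

The number $\rho$ is the classical convergence factor of the Gauss–Newton method [2]. The exact Levenberg–Marquardt method with small damping converges locally for every $\rho<1$. For the methods (1) with $\alpha_k=\alpha_0\xi^k$, $0\le\xi<1$, and small $\alpha_0$, we find instead the threshold

$$\xi_*=\max\{\xi,\,1/q\}.$$

They converge locally if $\rho<\xi_*$ (Theorem 1). In finite dimensions, under non-degeneracy conditions on $F''(x^*)$, they are stable and locally convergent **if and only if $\rho\le\xi_*$** (Theorem 2). These conditions are generic when the nullity of $J$ is positive and does not exceed its rank. Above the threshold, iterates started arbitrarily near $x^*$ leave a fixed ball, even with $D_0=M_0^{-1}$ and exact arithmetic. A damping proportional to the gradient, with a large enough factor, restores convergence for all $\rho<1$ (Theorem 1).

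Successive approximation of the inverse goes back to Ulm [3]. It is applied to least squares in [4], and approximate regularized methods for ill-posed problems are studied in [5]. Rank-deficient problems with non-zero residual are treated in [6, 7], where the linear system is solved at each step and gradient-dependent damping is also used. The closest known phenomenon is the amplification of null-space rounding errors by the Schulz iteration for a fixed singular matrix [8, 9]. The instability found here needs no rounding: a step along the curved set of minimizers turns the null space, and $D_k$ converts this turn into a longer step. We know of no earlier statement of the threshold.

Below, $C$ and $c$ denote positive constants that do not depend on $k$, $x_0$ or $\alpha_0$. We begin with two lemmas. The first uses the derivative of a projector as in [10].

**Lemma 1.** *If $v\in N(J(x))$, then $F''(x)(h,v)\in R(J(x))$ for all $h$. Moreover, $G'=(P-K)J$ with a Lipschitz continuous $K$. The operator $K(x^*)$ is self-adjoint, vanishes on $R(J(x^*))^\perp$ and has norm $\rho$.*

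**Proof.** By 2°, zero is uniformly separated from the rest of the spectra of $J^*J$ and $JJ^*$. Hence $P$ and $J^+$ are of class $C^3$ with bounded derivatives. Differentiating $J(I-J^+J)v=0$ gives the first assertion. Differentiating $PJ=J$ and $P^2=P$ gives

$$P'[h]P=(I-P)F''(h,J^+\cdot),\qquad P'[h]=P'[h]P+(P'[h]P)^*.$$

So $G'h=Jh+P'[h]F$ vanishes on $N(J)$, and we may take $K=P-G'J^+$. At $x^*$ we have $PF=0$, whence $KJh\in R(J)$ and $\langle KJh,Jh'\rangle=-\langle F,F''(h,h')\rangle$. ∎

**Lemma 2.** *Let $D=W^{-1}$ be self-adjoint and positive definite, and let $0\le M\le(1+\varepsilon)W$ with $0\le\varepsilon\le1/2$. Then $Dp(MD)$ is positive definite, and its inverse $W_+$ satisfies*

$$W_+\ge W/q,\qquad M\le(1+\varepsilon^2)W_+,\qquad W_+\le\tfrac12(W+M)+2\varepsilon M.$$

**Proof.** With $X=D^{1/2}MD^{1/2}$ we have $W_+=W^{1/2}p(X)^{-1}W^{1/2}$ and $M=W^{1/2}XW^{1/2}$. On the interval $[0,1+\varepsilon]$, which contains the spectrum of $X$,

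$$2-t\le p(t)\le q,\qquad tp(t)=1-(1-t)^q\le1+\varepsilon^2,\qquad \frac1{2-t}\le\frac{1+t}2+2\varepsilon t.\quad∎$$

## 1.

We first prove convergence in Hilbert space. The operators $D_k$ are allowed to be unbounded as $k\to\infty$; only the product $\|D_k\|\,\|G_k\|$ has to stay small.

**Theorem 1.** *Let 1°–3° hold and $\rho<\theta<1$. There is $\eta>0$ with the following property. Suppose that*

$$\|x_0-x^*\|\le\eta,\quad 0<\alpha_0\le\eta,\quad D_0=D_0^*,\quad\|I-M_0^{1/2}D_0M_0^{1/2}\|\le\eta,$$

*and that one of the following holds:*

(a) *$\alpha_k=\alpha_0\xi^k$ with $0\le\xi<1$, $\theta\le\xi_*$ and $\|G_0\|\le\eta\alpha_0$;*

(b) *$\alpha_k=m\min_{j\le k}\|g_j\|$ with $m\ge1/\eta$, the process being stopped if $g_k=0$.*

*Then $x_k$ converges to a solution $x_\infty$ of $g(x)=0$, and*

$$\|G_k\|\le\theta^k\|G_0\|,\qquad\|x_k-x_\infty\|\le C\theta^{k/2}\|G_0\|^{1/2}.$$

**Proof.** Put $W_k=D_k^{-1}$ and $C_1=10\sup\|B\|+10$. We choose $\varepsilon$ small, and then $\eta$ small compared with $\varepsilon$. We prove by induction that $D_k$ is positive definite and

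$$M_k\le(1+\varepsilon)W_k,\qquad W_k\le B_k+C_1\varepsilon I,\qquad\|D_k\|\,\|G_k\|\le C\eta,\tag{3}$$

while $\|G_k\|$ decreases by the factor $\theta$ at each step. For $k=0$, (3) follows from the hypotheses.

Let $\Delta_k=x_{k+1}-x_k=-D_kJ_k^*G_k$. By (3), $\|J_kD_k^{1/2}\|\le2$, so

$$\|\Delta_k\|^2\le C\eta\|G_k\|,\qquad\|D_k\|^{1/2}\|\Delta_k\|\le C\eta.\tag{4}$$

Summation gives $\|x_{k+1}-x^*\|\le C\eta$. Since $\alpha_{k+1}\le\alpha_k$,

$$\langle M_{k+1}h,h\rangle^{1/2}\le\langle M_kh,h\rangle^{1/2}+C\|\Delta_k\|\,\|h\|\le(\sqrt{1+\varepsilon}+C\eta)\langle W_kh,h\rangle^{1/2}.$$

Thus $M_{k+1}\le(1+2\varepsilon)W_k$. Lemma 2 gives the first two inequalities of (3) for $k+1$, and also

$$\|D_{k+1}\|\le\min\{q\|D_k\|,\,2/\alpha_{k+1}\}.\tag{5}$$

Next, $J_k(B_k+C_1\varepsilon I)^{-1}J_k^*\le J_kD_kJ_k^*\le(1+\varepsilon)P_k$. By 2° this implies $\|P_k-J_kD_kJ_k^*\|\le C\varepsilon$. Lemma 1 gives

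$$G_{k+1}=K_kG_k+(P_k-K_k)(P_k-J_kD_kJ_k^*)G_k+O(\|\Delta_k\|^2).\tag{6}$$

Hence $\|G_{k+1}\|\le(\rho+C\varepsilon+C\eta)\|G_k\|\le\theta\|G_k\|$.

It remains to check the last inequality of (3). In case (a), (5) gives $\|D_{k+1}\|\le2\alpha_0^{-1}\xi_*^{-k-1}$, so the product is at most $2\eta$. In case (b), $\|g_j\|\ge c\|G_j\|\ge c\|G_{k+1}\|$ for $j\le k+1$, so by (5) the product is at most $2/(cm)$. The constants so obtained do not depend on the induction. The estimate for $x_k$ now follows from (4). ∎

**Note 1.** For the exact method, $D_k=M_k^{-1}$, we have $\|\Delta_k\|\le C\|G_k\|$ and $\|P_k-J_kD_kJ_k^*\|\le C\alpha_k$. So (6) gives local convergence for all $\rho<1$ and all small $\alpha_k>0$.

## 2.

From now on the spaces are finite-dimensional, $H_1=\mathbb R^n$, and $\mathcal N=N(J(x^*))$ has dimension $d$ with $1\le d<n$. We take

$$\alpha_k=\alpha_0\xi^k,\quad0\le\xi<1,\qquad D_0=M_0^{-1}.\tag{7}$$

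Every $D_k$ is then symmetric. We write $|\cdot|$ for Euclidean and spectral norms in coordinates.

By the rank theorem, $F=\Phi\circ\pi$ near $x^*$, with a submersion $\pi$ and an immersion $\Phi$. Choose $C^3$ families of isometries $Y(x):\mathbb R^{n-d}\to R(J(x))$ and $T(x):\mathbb R^d\to N(J(x))$, with $Y$ depending only on $\pi(x)$. Put

$$E=J^+Y,\qquad\Gamma=[E,\,T],\qquad r=Y^*F,\qquad K_0=(Y^*KY)(x^*).$$

Then $|r|=\|G\|$ and $r'T=0$. The matrix $r'E$ depends only on $\pi(x)$ and equals $I-K_0$ at $x^*$. As $I-K_0$ is invertible, $r$ is a coordinate system on the image of $\pi$. Therefore

$$r'E=I-K_0+O(|r|).\tag{8}$$

In a frame $\Gamma$ we represent $D$, $M$ and $g$ by $\Gamma^{-1}D(\Gamma^{-1})^*$, $\Gamma^*M\Gamma$ and $\Gamma^*g$. The formulas (1) keep their form. In the frame above, $M$ is $\operatorname{diag}(I+\alpha E^*E,\alpha I)$ and $g$ is $(r,0)$.

The size of $D_k$ on the null space is described by the scalars

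$$s_0=1/\alpha_0,\qquad t_k=\alpha_{k+1}s_k,\qquad s_{k+1}=s_kp(t_k).$$

Here $t_0=\xi$ and $t_{k+1}=\xi(1-(1-t_k)^q)$. So $t_k$ decreases to the largest fixed point of this map in $[0,1]$. That point is $0$ if $q\xi\le1$, and solves $p(t)=1/\xi$ otherwise. Consequently $\alpha_ks_k\le1$ and

$$2-\xi\le p(t_k)\uparrow1/\xi_*,\qquad\gamma_k:=(1-t_k)^{q-1}\uparrow\gamma\in(0,1].$$

Let $D_k$ be represented in the frame $\Gamma_k$ by $\begin{pmatrix}U_k&w_k\\w_k^*&s_kS_k\end{pmatrix}$. Initially $U_0=I+O(\alpha_0)$, $w_0=0$ and $S_0=I$. Define

$$z_k=s_kr_k,\quad\varphi_k=w_k^*z_k,\quad\nu_k=|w_k|+|z_k|+|\varphi_k|,\quad u_k=s_k^{-1/2}\nu_k,\quad\sigma_k=\sum_{j\le k}u_j.$$

With all factors taken at $x^*$, define also the $(n-d)\times d$ matrices

$$\mathcal Az=Y^*F''(Ez,T\cdot),\qquad\mathcal B\varphi=Y^*F''(T\varphi,T\cdot).$$

**Lemma 3.** *There are $\eta>0$ and $\vartheta<1$ such that, if $\alpha_0$, $\|x_0-x^*\|$ and $\sigma_k$ are at most $\eta$, then with $\varepsilon_k=\alpha_0\vartheta^k+\|x_0-x^*\|+\sigma_k$,*

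$$|U_{k+1}-I|\le\tfrac12|U_k-I|+C(s_k^{-1}+u_k),\tag{9}$$

$$|U_{k+1}-I|+|S_{k+1}-I|+\|x_{k+1}-x^*\|\le C\varepsilon_k,\tag{10}$$

$$z_{k+1}=p(t_k)\big(K_0z_k+O(|U_k-I|+u_k)|z_k|\big),\tag{11}$$

$$w_{k+1}=\gamma_k(w_k-\mathcal Az_k-\mathcal B\varphi_k)+O(\varepsilon_k)\nu_k.\tag{12}$$

**Proof.** Take $\max\{1/2,1/(2-\xi)\}<\vartheta<1$, so that $s_k^{-1}\le\varepsilon_k$. We argue by induction and drop the index $k$. The step is

$$\Delta=-s^{-1}(EUz+T\varphi),\qquad\|\Delta\|\le C\nu/s=Cs^{-1/2}u.\tag{13}$$

Since $|r|\le u$ and $|\varphi/s|^2\le|r|\,|w|\,|\varphi|/s\le u^2|r|$, we have $\|\Delta\|^2\le Cu|r|$. Taylor's formula and (8) give (11).

The change of frame is $Q=\Gamma_{k+1}^{-1}\Gamma_k=I+O(\|\Delta\|)$. Its upper right block is

$$Q_{12}=Y_{k+1}^*J_{k+1}T_k=Y_k^*F''(x_k)(\Delta,T_k\cdot)+O(\|\Delta\|^2),$$

so $sQ_{12}=-\mathcal Az-\mathcal B\varphi+O(\varepsilon)\nu$. In the frame $\Gamma_{k+1}$, the blocks of $D_k$ are therefore $U'=U+O(u)$, $S'=S+O(u)$ and

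$$w'=w+sQ_{12}S+O\big(\|\Delta\|(1+|w|)+s\|\Delta\|^2\big)=w-\mathcal Az-\mathcal B\varphi+O(\varepsilon)\nu.$$

Now multiply the last $d$ vectors of this frame by $s^{1/2}$. Then $D_k$ and $M_{k+1}$ become

$$\begin{pmatrix}U'&V\\V^*&S'\end{pmatrix},\quad V=s^{-1/2}w'=O(u),\qquad\text{and}\qquad\operatorname{diag}(I+O(s^{-1}),\,t_kI).$$

The update is a polynomial in these blocks, and its off-diagonal block vanishes when $V=0$. The identity $I-M_{k+1}D_{k+1}=(I-M_{k+1}D_k)^q$ shows that this block is $\gamma_kV+O(\varepsilon)|V|$. This proves (12). The diagonal blocks give

$$U_{k+1}=I-(I-U')^q+O(s^{-1}+u),\qquad S_{k+1}=S'p(t_kS')/p(t_k)+O(u).$$

The first relation yields (9). On $[0,1]$ the function $p$ decreases and $tp(t)$ increases. Hence, for real $y$ near $1$, the number $yp(t_ky)/p(t_k)$ lies between $y$ and $1$. It follows that $|S_{k+1}-I|\le|S_k-I|+Cu$. Summing this inequality, (9) and (13) gives (10). These three estimates use only that $U$ and $S$ lie in a fixed small neighbourhood of $I$, so the induction closes. ∎

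The next lemma describes the iterates after these estimates have broken down. Fix $k$, put $\bar x=x_k$, and for $j>k$ write

$$x_j=\bar x+E_ky_j+T_kv_j,\qquad\ell_j=|v_j|.$$

If $\ell_j>0$, let $X_j$, $X_j^0$ and $\ell_j^2\hat g_j$ represent $D_{j-1}$, $q^{j-k-1}D_k$ and $g_j$ in the frame $[E_k,T_k/\ell_j]$. Let $X^{\rm up}$ denote the first $n-d$ rows of a matrix $X$. Consider the conditions

$$|y_j|+\|G(\bar x)\|\le\varrho_1\ell_j^2,\qquad\alpha_j\le\ell_j^2,\tag{14}$$

$$|X_j|\le L,\quad|X_j^0|\le L,\quad|X_j^{\rm up}|\le L^{3/4},\quad|\langle X_j\hat g_j,\hat g_j\rangle|\ge L^{1-1/(8q)}.\tag{15}$$

**Lemma 4.** *Let $F''(x^*)(v,v)\ne0$ for all non-zero $v\in\mathcal N$. There are $\varrho_1>0$ and $L_0$ with the following property. If $\|\bar x-x^*\|\le\varrho_1$, $D_k$ is positive definite, and (14), (15) hold for $j=k+1$ with some $L\ge L_0$, then $\ell_j>\varrho_1$ for some $j$.*

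**Proof.** Suppose that $\ell_j\le\varrho_1$ for all $j$. Put $v=T_kv_j/\ell_j$ and $f=F''(\bar x)(v,v)$. Then $f\in R(J(\bar x))$ and $\|f\|\ge c$. Under (14), Taylor's formula and Lemma 1 give

$$J_jv/\ell_j=f+O(\varrho_1),\qquad G_j/\ell_j^2=\tfrac12(P-K)(\bar x)f+O(\varrho_1),$$

and the matrix of $M_j$ in the $j$-th frame is bounded. Since $\rho<1$, for small $\varrho_1$ we obtain

$$c\ell_j^2\le\|G_j\|\le C\ell_j^2,\qquad|\hat g_j|\le C,\qquad\langle g_j,T_kv_j\rangle\ge c\ell_j^4.\tag{16}$$

For odd $q$, $p$ is positive on $[0,\infty)$, so $D_j\ge0$ for all $j\ge k$. For even $q$, the polynomial $\psi(t)=(q-p(t))/t$ is non-negative on $\mathbb R$ by Bernoulli's inequality, and

$$qD-Dp(MD)=DM^{1/2}\psi(M^{1/2}DM^{1/2})M^{1/2}D\ge0.$$

In both cases

$$\widetilde D_j:=(-1)^{q-1}D_j+q^{j-k}D_k\ge0.\tag{17}$$

Assume (14) and (15) for some $j$. Let $\widehat X$ represent $D_j$ in the $j$-th frame. Then $|\widehat X|\le CL^q$ and $|\widehat X^{\rm up}|\le CL^{q-1/4}$.

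To bound $\widehat X$ from below, put $\hat Jh=(J_jh,\alpha_j^{1/2}h)$, $\hat G=(G_j,0)$ and $\Theta=\hat JD_{j-1}\hat J^*$. Then $\hat J^*\hat G=g_j$ and $\hat JD_j\hat J^*=I-(I-\Theta)^q$. The spectral measure of $\Theta$ at the unit vector $\hat G/\|\hat G\|$ has a mean of modulus at least $cL^{1-1/(8q)}$. Apply Jensen's inequality to $(t-1)^q$ if $q$ is even, and to $\max\{t-1,0\}^q$ if $q$ is odd (in which case $\Theta\ge0$). This gives

$$\mu:=|\langle\widehat X\hat g_j,\hat g_j\rangle|\ge cL^{q-1/8}.$$

The next step is determined by

$$\big((y_{j+1}-y_j)/\ell_j^2,\ (v_{j+1}-v_j)/\ell_j\big)=-\widehat X\hat g_j.$$

This vector has length at least $c\mu$, and its first part is $O(L^{q-1/4})$. Hence

$$\tau:=\ell_{j+1}/\ell_j\ge c\mu,\qquad|y_{j+1}|+\|G(\bar x)\|\le CL^q\ell_j^2\le CL^{1/4-q}\ell_{j+1}^2.$$

So (14) and (16) hold for $j+1$, and for large $L$

$$-\langle D_jg_j,g_{j+1}\rangle=\langle x_{j+1}-x_j,g_{j+1}\rangle\ge c\ell_{j+1}^4-C\ell_j\ell_{j+1}^3-CL^{1/4-q}\ell_{j+1}^4\ge\tfrac12c\,\ell_{j+1}^4.$$

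The quadratic form of $q^{j-k}D_k$ is at most $CL\ell_j^4$ on $g_j$, and at most $CL\tau^2\ell_{j+1}^4$ on $g_{j+1}$. Its mixed term is thus at most $CL\tau^{-1}\ell_{j+1}^4$, which is negligible. The Cauchy–Schwarz inequality for (17) gives

$$\langle\widetilde D_jg_{j+1},g_{j+1}\rangle\ge\frac{c\,\ell_{j+1}^8}{\mu\,\ell_j^4}\ge c\,\tau^2\mu\,\ell_{j+1}^4.$$

Since $\mu/L$ is large, it follows that $|\langle X_{j+1}\hat g_{j+1},\hat g_{j+1}\rangle|\ge c\tau^2L^{q-1/8}$.

Finally, $X_{j+1}=\operatorname{diag}(I,\tau I)\,\widehat X\operatorname{diag}(I,\tau I)$. Hence $|X_{j+1}|$ and $|X_{j+1}^0|$ are at most $L_+:=C\tau^2L^q$, and $|X_{j+1}^{\rm up}|\le C\tau L^{q-1/4}$. As $\tau\ge cL^{q-1/8}$, all of (15) holds for $j+1$ with $L_+\ge L$ in place of $L$, provided $L_0$ is large. So $\ell_j$ at least doubles at every step, a contradiction. ∎

## 3.

The non-degeneracy conditions are as follows, with all derivatives taken at $x^*$.

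4° $K_0$ has exactly one eigenvalue $\lambda$ of modulus $\rho$, counted with multiplicity. Let $e$ be a unit eigenvector and put $h=E(x^*)e$.

5° On $\mathcal N$, the bilinear form $\langle Jh,F''(v,v')\rangle$ is non-degenerate and the linear form $\langle Jh,F''(h,v)\rangle$ is not zero.

6° $F''(v,v)\ne0$ for all non-zero $v\in\mathcal N$.

**Theorem 2.** *Let the spaces be finite-dimensional, $1\le d<n$, and let 1°–3° and (7) hold, with $\alpha_0>0$ sufficiently small.*

1) *If $\rho\le\xi_*$, then for every $\varrho>0$ all iterates (1) started close enough to $x^*$ stay in the ball $\|x-x^*\|\le\varrho$ and converge to a solution of $g(x)=0$.*

2) *If $\rho>\xi_*$ and 4°–6° hold, there is $\varrho>0$, independent of $\alpha_0$, such that $x^*$ lies in the closure of an open set of starting points whose iterates leave this ball.*

**Proof.** Fix a small $\eta$ in Lemma 3, and then fix $\alpha_0\le\eta$. Since $|\varphi_k|\le|w_k||z_k|$, (12) implies, while $\sigma_k\le\eta$,

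$$|w_{k+1}|\le(1+C\eta+C|z_k|)|w_k|+C|z_k|.\tag{18}$$

1) Suppose that $\sigma_k\le\eta$. By (9), $\sum_{j\le k}(|U_j-I|+u_j)\le C\eta$. Since $p(t_j)\rho\le1$, (11) gives $|z_j|\le C|z_0|$ for $j\le k+1$. For small $|z_0|$ the factor in (18) is at most $(2-\xi)^{1/4}$. Hence $u_j\le C|z_0|(2-\xi)^{-j/4}$ for $j\le k+1$, and $\sigma_{k+1}\le C|z_0|$.

Now $z_0\to0$ as $x_0\to x^*$. So for $x_0$ near $x^*$ the bound $\sigma_k\le\eta$ persists for all $k$. By (13), $\sum\|\Delta_k\|\le C|z_0|$, and $r_k=z_k/s_k\to0$.

2) Put $\Lambda=\lambda/\xi_*$ and fix $\Lambda_1$ with $1<\Lambda_1<|\Lambda|$. We use the starting points $x_0=x^*+\delta h$, $\delta>0$, for which $r_0=\delta(1-\lambda)e+O(\delta^2)$. We shall choose $\delta$ so that Lemma 3 ceases to apply at a state covered by Lemma 4.

Write $z_k=\zeta_k(e+e_k)$ with $e_k\perp e$. While $\sigma_k\le\eta$, (11) and 4° give $|e_{k+1}|\le\vartheta_1|e_k|+C\varepsilon_k$ with some $\vartheta_1<1$. Taking $\vartheta>\vartheta_1$, we get

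$$|e_{k+1}|\le C\varepsilon_k,\qquad\zeta_{k+1}=p(t_k)(\lambda+O(\varepsilon_k))\zeta_k.\tag{19}$$

Thus $|z_{k+1}|\ge\Lambda_1|z_k|$ for all $k$ beyond a fixed $k_*$. Together with (18) and $w_0=0$, this gives

$$|z_j|\le C\Lambda_1^{j-k}|z_k|\quad(j\le k),\qquad|w_k|\le C|z_k|\exp(C|z_k|).\tag{20}$$

Define $a\in\mathbb R^d$ and the $d\times d$ matrix $b$ by $a=(\mathcal Ae)^*e$ and $b\varphi=(\mathcal B\varphi)^*e$. Condition 5° says that $b$ is invertible and $a\ne0$.

*Self-sustaining growth.* Call an index $k\ge k_*$ *dominant* if

$$|z_k|\ge Z^2,\qquad|\varphi_k|\ge Z(|w_k|+|z_k|),$$

where $Z$ is a large constant. If $k$ is dominant and $\sigma_k\le\eta$, then (12) and (19) give

$$\varphi_{k+1}=-\gamma_k\zeta_{k+1}\big(b\varphi_k+O(\eta+1/Z)|\varphi_k|\big).$$

Therefore

$$|\varphi_{k+1}|\ge c|z_{k+1}||\varphi_k|,\qquad|w_{k+1}|+|z_{k+1}|\le C|\varphi_k|.\tag{21}$$

For large $Z$ it follows that $k+1$ is dominant and $u_{k+1}\ge2u_k$.

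*Reaching a dominant index.* Fix $\zeta^\circ>0$ and let $l\to\infty$. For each $l$, consider any starting point of our family with $\sigma_l\le\eta$ and $|\zeta_l|\le\zeta^\circ$. By (20), $\delta\to0$, and $\nu_j\le C(\zeta^\circ)\Lambda_1^{j-l}$ for $j\le l$. Hence

$$\sigma_l\to0,\qquad\varepsilon_{l-i}\to0\ \text{ for each fixed }i\ge0.\tag{22}$$

Suppose in addition that $\zeta_l=\zeta^\circ$. Then $z_{l-i}\to\Lambda^{-i}\zeta^\circ e$. By (12), any subsequential limit of the family $(w_{l-i})_{i\ge0}$ satisfies, at the points $\zeta=\Lambda^{-i}\zeta^\circ$, $i\ge1$, the equation

$$w(\Lambda\zeta)=\gamma\big(w(\zeta)-\zeta\mathcal Ae-\zeta\mathcal B(w(\zeta)^*e)\big).$$

By (20), it also tends to zero as $i\to\infty$. There is only one such solution, because the difference of two solutions grows at most by the factor $1+C|\zeta|$ per step. Substitution shows that it is

$$w(\zeta)=\mathcal Bb^{-1}\omega(\zeta)+\frac{\gamma\zeta}{\Lambda-\gamma}(\mathcal Bb^{-1}a-\mathcal Ae),\qquad\omega(\zeta)=\sum_{j\ge1}\frac{(-\gamma\zeta)^j\,b^{j-1}a}{(\Lambda-\gamma)\cdots(\Lambda^j-\gamma)},$$

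and that $w(\zeta)^*e=\omega(\zeta)$.

The function $\omega$ is entire, non-constant and of order zero. An entire function of order less than $1/2$ that is bounded on a half-line is constant [11, Ch. 3]. So $\omega$ is unbounded on $(0,\infty)$. Since $|w(\zeta)|\le C(|\omega(\zeta)|+\zeta)$ there, we can fix $\zeta^\circ>Z^2$ with

$$\zeta^\circ|\omega(\zeta^\circ)|>Z(|w(\zeta^\circ)|+\zeta^\circ).$$

For large $l$, the conditions $\sigma_l\le\eta$ and $\zeta_l=\zeta^\circ$ now imply that $l$ is dominant.

*Choice of the starting point.* Let $l$ be large and even, and put $l'=l+\lfloor l^{2/3}\rfloor$. The quantities $\sigma_{l'}$ and $\zeta_l$ vanish at $\delta=0$. As long as $\sigma_{l'}\le\eta$, they are continuous in $\delta$, and $\zeta_l>0$ for $\delta>0$. Increase $\delta$ until, for the first time, $\sigma_{l'}=\eta$ or $\zeta_l=\zeta^\circ$. By (20), this happens at a positive $\delta=O(\Lambda_1^{-l})$.

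If $\zeta_l=\zeta^\circ$, then $l$ is dominant, and (21) gives

$$|\varphi_{l'}|\ge\Lambda_1^{1+2+\dots+(l'-l)}\ge\exp(c\,l^{4/3}).$$

For large $l$ this contradicts $|\varphi_{l'}|\le\eta s_{l'}^{1/2}\le(q^{l'}/\alpha_0)^{1/2}$. Hence $\sigma_{l'}=\eta$ and $\zeta_l<\zeta^\circ$.

Fix any $Z_1\ge Z^2$ and consider the inequality

$$|\varphi_k|\le Z_1(|w_k|+|z_k|).\tag{23}$$

It holds if $k\ge k_*$ is not dominant, and also if $|z_k|\le Z_1$. It implies $|w_{k+1}|+|z_{k+1}|\le CZ_1(|w_k|+|z_k|)$. So if (23) holds for $l\le k\le j$, where $j\le l'$, then by (22)

$$\sigma_j\le\sigma_l+s_l^{-1/2}\exp(O(l^{2/3}))\to0.$$

Since $\sigma_{l'}=\eta$, this has two consequences. First, $|z_{l'}|\to\infty$, because $|z_k|$ increases on $[l,l']$. Second, some index in $[l,l']$ is dominant, and the terms of $\sigma_{l'}$ before the first such index sum to $o(1)$. From that index on the terms at least double. So $l'$ is dominant and $\eta/3\le u_{l'}\le\eta$.

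*Escape.* Put $k=l'+1$ and $s=s_k$. By (21),

$$|w_k|\le C\eta s^{1/2},\qquad|\varphi_k|\ge c\eta s^{1/2}|z_k|,\qquad|z_k|\to\infty.$$

By (10), for small $\eta$ the matrix $D_k$ is positive definite and $\|x_k-x^*\|\le\varrho_1/2$. In the notation of Lemma 4, (13) gives $y_{k+1}=-U_kz_k/s$ and $\ell:=\ell_{k+1}=|\varphi_k|/s$. Put $L=4s\ell^2$. Then

$$L\ge c\eta^2|z_k|^2\to\infty,\qquad(|y_{k+1}|+\|G_k\|)/\ell^2\le C|z_k|/L\to0,\qquad\alpha_{k+1}\le1/s\le\ell^2,$$

so (14) holds for large $l$. Moreover,

$$X_{k+1}=X_{k+1}^0=\begin{pmatrix}U_k&\ell w_k\\\ell w_k^*&(L/4)S_k\end{pmatrix},\qquad|\ell w_k|\le CL^{1/2}.$$

If $\ell\le\varrho_1$, then by (16) the last $d$ components of $\hat g_{k+1}$ form a vector of length at least $c$. Hence (15) holds, and Lemma 4 applies.

In either case $\|x_j-x_k\|\ge\ell_j>\varrho_1$ for some $j$, and so $\|x_j-x^*\|>\varrho:=\varrho_1/2$. Leaving a closed ball in finitely many steps is an open condition on $x_0$. Since $\delta\to0$ as $l\to\infty$, the theorem follows. ∎

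**Note 2.** Conditions 4°–6° are open conditions on the second-order jet of $F$ at $x^*$. When $\rho>0$ and $d\le n-d$, they are also dense among the maps satisfying 1°–3°.

To see this, write $\bar F=F(x^*)$. Composing $F$ on the left with $y+\frac12\langle K_1(y-\bar F),y-\bar F\rangle\bar F$, for small symmetric $K_1$, perturbs $K_0$ arbitrarily and so achieves 4°. Composing on the right with $x+\frac12J(x^*)^+\mathcal Q(x-x^*,x-x^*)$ adds to $F''(x^*)$ any symmetric bilinear map $\mathcal Q$ with values in $R(J(x^*))$, and leaves $K_0$ unchanged. Almost every $\mathcal Q$ gives 5°. It also gives 6°, which asks that $n-d$ quadratic forms have no common zero on a sphere of dimension $d-1$.

Some such conditions are needed. If $F$ simply ignores $d$ coordinates, the corresponding block of $D_k$ never enters the step.

**Note 3.** For $0<\rho<1$ and $x=(x',x'')\in\mathbb R^2$, let

$$F(x)=\big(\sqrt{1-\rho}\;t,\ \sqrt\rho\cos t,\ \sqrt\rho\sin t\big),\qquad t=x'+x'x''+(x'')^2.$$

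At $x^*=0$ conditions 1°–6° hold, with $K_0=\rho$ and $h=(1,0)$. On $v=(0,1)$ the two forms in 5° equal $2$ and $1$. So the threshold is attained for every $q$ and $\xi$. With $\rho=0.4$ and $\xi\le1/3$, the method with $q=2$ converges locally, as does the exact Levenberg–Marquardt method, while **every method with $q\ge3$ is unstable**.

## 4. Conclusion.

On a rank-deficient problem, $D_k$ grows on the null space at the rate $1/\xi_*$, while the projected residual decreases at the rate $\rho$. Under the conditions of Theorem 2, the methods (1) are stable exactly when the product of these rates is at most one. Raising $q$ can therefore only shrink the range of $\rho$ covered by a given geometric damping. Rule (b) of Theorem 1 removes the restriction at no extra cost per step.

Theorem 2 is a local statement. It does not say what proportion of nearby starting points escape, nor what becomes of the iterates after they leave the ball.

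## REFERENCES

1. Vaarmann, O., On a class of Levenberg-Marquardt-type methods, ENSV TA Toimet., Füüs. Matem., **29**, No. 3 (1980).
2. Ramsin, H., Wedin, P.-Å., BIT, **17**, 72–90 (1977).
3. Ulm, S., Izv. Akad. Nauk Est. SSR, Fiz. Mat., **16**, 403–411 (1967).
4. Iakymchuk, R., Shakhno, S., Methods with successive and parallel approximations of inverse operator for the nonlinear least squares problem, PAMM, **15** (2015).
5. Kangro, I., Kangro, R., Vaarmann, O., Proc. Estonian Acad. Sci., **62**, No. 4, 227–237 (2013).
6. Behling, R., Gonçalves, D. S., Santos, S. A., J. Optim. Theory Appl., **183**, 1099–1122 (2019).
7. Filippozzi, R., Boos, E., Gonçalves, D. S., Bazán, F. S. V., arXiv:2408.10370 (2024).
8. Söderström, T., Stewart, G. W., SIAM J. Numer. Anal., **11**, 61–74 (1974).
9. Pan, V., Schreiber, R., SIAM J. Sci. Stat. Comput., **12**, 1109–1130 (1991).
10. Golub, G. H., Pereyra, V., SIAM J. Numer. Anal., **10**, 413–432 (1973).
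11. Boas, R. P., Entire Functions, New York, Academic Press, 1954.

**Summary.** Levenberg–Marquardt methods that update the inverse by one hyperpower step of order $q$ are studied on smooth least squares problems with a uniformly bounded pseudoinverse and Gauss–Newton factor $\rho<1$. With damping $\alpha_0\xi^k$ and small $\alpha_0$, they converge locally in Hilbert space if $\rho<\max\{\xi,1/q\}$, and in finite dimensions also in the case of equality. For larger $\rho$ they are unstable on finite-dimensional rank-deficient problems satisfying explicit second-order non-degeneracy conditions. Damping by a sufficiently large multiple of the smallest gradient norm so far gives local convergence for every $\rho<1$.
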